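# Certificates for nonnegativity of integer polynomials from one characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender, Kozhasov, Tsigaridas and Zhu showed that an explicit perturbation reduces the nonnegativity of an integer polynomial to that of a polynomial with a minimum and finitely many critical points. This yields certificates in single exponential time. Their proof uses a stereographic transformation, a radius of positivity, and the Brownawell–Yap bound on critical values. We give a short proof from the basic properties of the resultant. The admissible size of the perturbation is governed by a root of a monic integer polynomial whose roots are all bounded, and such a root is either zero or not too small. We recover their theorem for a larger range of perturbations and with no condition on the constant term. We also show that the stereographic transformation can be omitted, which gives a two-step algorithm with better complexity bounds. An independent last section gives an elementary proof of their second result, on sums of squares.

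**Keywords:** nonnegative polynomials, certificates, gradient ideal, resultant, tensor eigenvalues, bit complexity

## 1 Introduction

A polynomial with a global minimum is nonnegative exactly when it is nonnegative at its real critical points. When there are finitely many complex critical points, this can be recorded in a sum of squares (SOS) identity over $\mathbb Q$. Following [BKTZ25], we say that a polynomial satisfies **condition $(\Pi)$** if it attains its infimum and its gradient ideal is zero-dimensional. Either part can fail: $X_1^2+(X_1X_2-1)^2$ has no minimum, and $(X_1^2+X_2^2-1)^2$ has a curve of critical points.

The main theorem of Bender, Kozhasov, Tsigaridas and Zhu [BKTZ25, Thm. 4.6] removes this restriction. Let $f\in\mathbb Z[X_1,\dots,X_n]$ have even degree $d$, coefficients bounded by $2^\tau$ in absolute value, and $f(0)>0$. Write $f^h(X_0,X)$ for its homogenization, and put

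$$
\mathscr S(f)=f^h\big(\|X\|^2-1,\,2X\big),\qquad p_m=\sum_{i=1}^n\big(1+X_i^2+X_i^m\big).
$$

The theorem provides an explicit $\epsilon(n,d,\tau)>0$ such that, for $0<\lambda\le\epsilon(n,d,\tau)$,

$$
f\ge0\iff \mathscr S(f)+\lambda p_{2d+2}\ge0 .
$$

It also states that the polynomial on the right satisfies $(\Pi)$, and that its gradient ideal is radical for generic $\lambda$. As a consequence, one can compute in single exponential time either a certificate of nonnegativity or a rational point where $f$ is negative [BKTZ25, Thms. 6.2 and 6.4]. Our purpose is to prove this theorem and its consequence more simply.

**Prior works.** SOS representations modulo the gradient ideal are due to Nie, Demmel and Sturmfels [NDS06]. Exact algorithms were given in [MSV23] and, under $(\Pi)$ alone, in [BTZ25]. Adding high even powers of the variables to enforce $(\Pi)$ is an idea of Hanzon and Jibetean [HJ03]. The difficulty is to say how small the perturbation must be.

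The only proof of the above theorem that we know is the original one. It estimates the growth of $\mathscr S(f)$ to confine its negative values to a ball, and it estimates the height of $\mathscr S(f)$. It then invokes the bound of Brownawell and Yap [BY09] on nonzero critical values, which has to allow for critical loci of positive dimension.

Other bounds on nonzero minima [JP10, JPT13] could be used in that last step. They are proved by deforming the critical equations, eliminating variables, estimating coefficients, and letting the deformation tend to zero. A concise recent version, for coercive quartics, is [Mei26, Lem. 2]. There too it is combined with a radius bound to select a perturbation.

Our tool is Canny's generalized characteristic polynomial [Can90], applied to a gradient. Up to scaling, its roots are the tensor eigenvalues of Qi [Qi05]; see also Lim [Lim05]. Qi determined their number, located them in discs, and related them to the minimum of a form. We reprove the little that we need, and combine it with Liouville's classical argument for algebraic integers.

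**Our contributions.** Our observation is that the threshold for the perturbation is itself such an eigenvalue, up to sign. Indeed, by homogenization,

$$
f+\lambda\Big(1+\sum_{i=1}^nX_i^{d+2}\Big)\ge0
\iff
\lambda\ge-\min\Big\{z_0^2f^h(z_0,z):\ \sum_{i=0}^n z_i^{d+2}=1\Big\}.
$$

This minimum is over a compact set, so the behaviour of $f$ at infinity causes no trouble. After multiplication by $d+2$, it is a root of a characteristic polynomial. That polynomial is monic, so it cannot vanish identically, however degenerate $f$ is. We therefore need no radius of positivity, no bound on critical values, no passage to a limit, and no estimate for the coefficients of an eliminant.

The result is Theorem 4.2, which contains [BKTZ25, Thm. 4.6] with its exact constant (Corollary 4.3). It also shows that $f+\lambda p_{d+2}$ works as well as $\mathscr S(f)+\lambda p_{2d+2}$. The degree then need not be doubled, the input need not be translated, and witness points need not be transported back. As in [BKTZ25], the algorithm ends with a call to the procedure of [BTZ25], which plays no part in the proof of Theorem 4.2.

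**Organization.** Section 2 recalls the tools. Section 3 proves the key lemma, and Section 4 deduces the main theorem. Section 5 gives the algorithm and its complexity. Section 6, which is independent of the rest, treats the SOS perturbation of [BKTZ25, Thm. 7.1].

**Notations.** We write $X=(X_1,\dots,X_n)$, and $\|\cdot\|$ for the Euclidean norm. The unit sphere of $\mathbb R^{n+1}$ is $\mathbb S^n$. The sum and the maximum of the absolute values of the coefficients of $f$ are $\|f\|_1$ and $H(f)$. The inequality $f\ge0$ is meant at all real points. The symbols $\widetilde{\mathcal O}$ and $\widetilde{\mathcal O}_B$ (for bit operations) suppress polylogarithmic factors, $\lg=\log_2$, and $\omega$ is the exponent of matrix multiplication. In Sections 2–5, $f\in\mathbb Z[X]$ has even degree $d\ge2$.

## 2 Preliminaries

### 2.1 Resultants

Fix positive degrees $d_0,\dots,d_n$. The resultant of forms $F_0,\dots,F_n$ of these degrees in $X_0,\dots,X_n$ is an integer polynomial in their coefficients, with the following properties [CLO05, Ch. 3, Thms. 2.3 and 3.1].

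- **(R1)** It vanishes if and only if the forms have a common zero in $\mathbb C^{n+1}\setminus\{0\}$.
- **(R2)** $\operatorname{Res}(X_0^{d_0},\dots,X_n^{d_n})=1$.
- **(R3)** It is homogeneous of degree $\prod_{i\ne j}d_i$ in the coefficients of $F_j$.

### 2.2 Stereographic projection

We need this map only for the statements that mention $\mathscr S(f)$. Put

$$
\sigma(y)=\frac{(\|y\|^2-1,\ 2y)}{1+\|y\|^2}.
$$

It maps $\mathbb R^n$ onto $\mathbb S^n\setminus\{(1,0,\dots,0)\}$, with inverse $(u_0,u)\mapsto u/(1-u_0)$. The unit ball corresponds to the hemisphere $u_0\le0$, so every point of $\mathbb S^n$ equals $\pm\sigma(y)$ for some $y$ with $\|y\|\le1$. By homogeneity,

$$
\mathscr S(f)(y)=(1+\|y\|^2)^d\,f^h(\sigma(y)). \tag{1}
$$

### 2.3 SOS modulo the gradient ideal

Let $g\in\mathbb Z[X]$ have even degree $m$ and satisfy $(\Pi)$. A *certificate* for $g$ has two parts. The first is a rational univariate representation $x_i=R_i(t)/R_0'(t)$, $R_0(t)=0$, of the complex critical points of $g$. The second is an identity

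$$
(R_0')^m g=\sum_j w_js_j^2+\sum_{i=1}^n(R_0'X_i-R_i)\,q_i ,
$$

with $w_j\in\mathbb Q_{>0}$, $s_j\in\mathbb Q[T]$ and $q_i\in\mathbb Q[T,X]$. Evaluation at a minimizer shows that $g\ge0$. The next result is used only in Section 5.

**Theorem 2.1** ([BTZ25, Thm. 3.9, Cor. 3.18, Rem. 2.14], as quoted in [BKTZ25, Thm. 2.8]). *Let $g$ be as above, with coefficients of bitsize at most $\beta$. Suppose that its gradient system has no solutions at infinity, that is, the leading forms of the $\partial_ig$ have no common zero in $\mathbb C^n\setminus\{0\}$. The Monte Carlo algorithm* SOS-RUR *returns*

- *a certificate of total bitsize $\widetilde{\mathcal O}(m^{3n+2}(m+n\beta))$, if $g\ge0$;*
- *a point $x\in\mathbb Q^n$ with $g(x)<0$, of bitsize $\widetilde{\mathcal O}(nm^{2n+2}(m+n\beta))$, otherwise.*

*It uses $\widetilde{\mathcal O}_B\big(e^{\omega n+\mathcal O(\lg n)}m^{(\omega+1)n-1}(m+\beta)\big)$ bit operations, for any fixed probability of success less than $1$.*

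## 3 A lower bound for the minimum of a form

**Lemma 3.1.** *Let $F\in\mathbb Z[X_0,\dots,X_n]$ be a form of even degree $m\ge2$, and let $\mu$ be its minimum on the real hypersurface $\sum_{i=0}^n z_i^m=1$. If $\mu\neq0$, then*

$$
|\mu|\ge\big(m\|F\|_1\big)^{-N},\qquad N=(n+1)(m-1)^n .
$$

*Proof.* Put $L=m\|F\|_1\ge m$ and

$$
\chi(T)=\operatorname{Res}\big(TX_0^{m-1}-\partial_0F,\ \dots,\ TX_n^{m-1}-\partial_nF\big)\in\mathbb Z[T].
$$

By (R3) and (R2), $\chi$ is monic of degree $N$. By (R1), a number $\theta\in\mathbb C$ is a root of $\chi$ if and only if some $w\in\mathbb C^{n+1}\setminus\{0\}$ satisfies

$$
\partial_iF(w)=\theta\,w_i^{m-1}\qquad(0\le i\le n).
$$

Scale $w$ so that a coordinate $w_j$ of largest modulus equals $1$. Then $|\theta|=|\partial_jF(w)|\le L$. Thus every root of $\chi$ has modulus at most $L$.

The form $F-\mu\sum_iX_i^m$ is nonnegative and vanishes at a minimizer, so its gradient vanishes there. Hence $m\mu$ is a root of $\chi$.

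The product of the nonzero roots of $\chi$, with multiplicities, is up to sign its lowest nonzero coefficient. This is a nonzero integer, so

$$
1\le m|\mu|\,L^{N-1}\le|\mu|\,L^N .\qquad\square
$$

## 4 Perturbations preserving nonnegativity

### 4.1 Hanzon–Jibetean perturbations

We begin with the qualitative properties of the perturbation. The first assertion below goes back to [HJ03], and the second to [BKTZ25, Prop. 4.3].

**Lemma 4.1.** *Let $m\ge4$ be even and let $h\in\mathbb R[X]$ have degree less than $m$. For every $\lambda>0$, the polynomial $g=h+\lambda p_m$ satisfies $(\Pi)$, and its gradient system has no solutions at infinity. For all but finitely many $\lambda$, its gradient ideal is radical.*

*Proof.* The leading form $\lambda\sum_iX_i^m$ of $g$ is positive definite, so $g$ tends to $+\infty$ at infinity and attains its infimum. The leading form of $\partial_ig$ is $\lambda mX_i^{m-1}$, so there are no solutions at infinity. A projective variety that misses a hyperplane is finite, which gives $(\Pi)$.

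Now homogenize the $n$ partial derivatives of $p_m+th$ to degree $m-1$, and its Hessian determinant to degree $n(m-2)$. Their resultant $r(t)$ is a polynomial in $t$. As there are no solutions at infinity, $r(t)=0$ exactly when $p_m+th$ has a degenerate complex critical point. We have $r(0)\ne0$, because each $\partial_ip_m=X_i(2+mX_i^{m-2})$ is a square-free polynomial in $X_i$ alone. So $r(1/\lambda)\ne0$ for all but finitely many $\lambda$. For these $\lambda$ all zeros of the gradient ideal of $g$ are simple, and the ideal is radical. $\square$

### 4.2 Positive perturbations

Define

$$
\Delta=\big((d+2)\|f\|_1\big)^{-(n+1)(d+1)^n},\qquad
\delta(f)=\frac{\Delta}{4n\,(n+1)^{d/2}} .
$$

**Theorem 4.2 (Main theorem).** *Let $f\in\mathbb Z[X]$ have even degree $d\ge2$, let $0<\lambda\le\delta(f)$, and let $g$ be either of the polynomials*

$$
f+\lambda p_{d+2},\qquad \mathscr S(f)+\lambda p_{2d+2}.
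$$

*Then $f\ge0$ if and only if $g\ge0$. Moreover, $g$ satisfies $(\Pi)$, its gradient system has no solutions at infinity, and its gradient ideal is radical for all but finitely many $\lambda$.*

*Proof.* The last sentence is Lemma 4.1, since $\deg\mathscr S(f)\le2d$. If $f\ge0$, then $f^h\ge0$ by continuity and the evenness of $d$, and so $g\ge0$.

Suppose that $f$ takes a negative value. Then so does $F=X_0^2f^h$. Lemma 3.1, with $m=d+2$, gives a point $(z_0,z)\in[-1,1]^{n+1}$ such that

$$
z_0^2\,f^h(z_0,z)\le-\Delta . \tag{2}
$$

In particular $z_0\ne0$. For the first choice of $g$,

$$
z_0^{d+2}\,g(z/z_0)=z_0^2f^h(z_0,z)+\lambda\sum_{i=1}^n\big(z_0^{d+2}+z_0^dz_i^2+z_i^{d+2}\big)\le-\Delta+3n\lambda<0 .
$$

For the second choice, write $(z_0,z)/\|(z_0,z)\|=\pm\sigma(y)$ with $\|y\|\le1$. Since $z_0^2\le1$ and $\|(z_0,z)\|^2\le n+1$, inequality (2) gives

$$
f^h(\sigma(y))\le-\Delta\,(n+1)^{-d/2}=-4n\,\delta(f).
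$$

By (1), $g(y)\le-4n\,\delta(f)+3n\lambda<0$. $\square$

It remains to compare constants. With $\tau'=d\lg(n+1)+n+2d+\tau$, the threshold of [BKTZ25] is

$$
\epsilon(n,d,\tau)=
\frac{\big((n+2)^2e^{n+3}\big)^{-(n+1)(n+2)(2d)^{n+1}}\,\big(n^n(n+1)\,2d\,2^{\tau'}\big)^{-(n+1)(2d)^n}}{6n\cdot2^{(n+2d+\tau)(2d+2)}} .
$$

**Corollary 4.3.** *If $H(f)\le2^\tau$, then $\epsilon(n,d,\tau)<\delta(f)$. Hence Theorem 4.2 contains [BKTZ25, Thm. 4.6].*

*Proof.* We have $\|f\|_1\le\binom{n+d}{d}2^\tau\le2^{n+d+\tau}$ and $d+2\le2d$. So $2d\,2^{\tau'}\ge(n+1)^d(d+2)\|f\|_1$. Discarding factors smaller than $1$, we get

$$
6n\,\epsilon(n,d,\tau)\le\big(2d\,2^{\tau'}\big)^{-(n+1)(d+1)^n}\le(n+1)^{-d}\Delta\le4n\,\delta(f).\qquad\square
$$

### 4.3 Negative perturbations

The proof of the main theorem is now complete. The same lemma also gives its companion for strict positivity [BKTZ25, Thm. 4.10]. Let $\kappa=\min_{\mathbb S^n}f^h$. Thus $\kappa>0$ means that $f>0$ and that the leading form of $f$ has no nontrivial real zero.

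**Proposition 4.4.** *If $\mathscr S(f)-\lambda p_{2d}\ge0$ for some $\lambda>0$, then $\kappa>0$. Conversely, if $\kappa>0$, then $\mathscr S(f)-\lambda p_{2d}\ge0$ for $0<\lambda\le\kappa/(3n)$, and*

$$
\frac{\kappa}{3n}\ \ge\ \max\Big\{\delta(f),\ \frac{\inf\mathscr S(f)}{3n\,2^d}\Big\}.
$$

*Proof.* Comparison with $\max(1,y_1^2,\dots,y_n^2)^d$ shows that

$$
(n+1)^{-d}\le \frac{p_{2d}(y)}{(1+\|y\|^2)^d}\le3n .
$$

Both implications now follow from (1), since $\sigma$ has dense image. Suppose $\kappa>0$. By Lemma 3.1, $f^h\ge\Delta$ on the hypersurface $\sum_iz_i^d=1$, which lies in $[-1,1]^{n+1}$. Hence $\kappa\ge\Delta(n+1)^{-d/2}=4n\,\delta(f)$. Finally, $\kappa=f^h(\sigma(y))$ for some $y$ with $\|y\|\le1$, so (1) gives $\inf\mathscr S(f)\le2^d\kappa$. $\square$

## 5 Algorithm and complexity analysis

**Algorithm 1.** *Input:* $f\in\mathbb Z[X]$ of even degree $d\ge2$.

1. Compute the integer $K=1/\delta(f)$ and the polynomial $g=Kf+p_{d+2}\in\mathbb Z[X]$.
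2. Return the output of SOS-RUR on $g$.

**Theorem 5.1.** *Let $H(f)\le2^\tau$ with $\tau\ge1$. Algorithm 1 is a Monte Carlo algorithm with the same probability of success as* SOS-RUR. *It uses*

$$
\widetilde{\mathcal O}_B\big(e^{\omega n}(d+2)^{(\omega+2)n-1}\,\tau\big)
$$

*bit operations, and its output is as follows.*

- *If $f\ge0$, it returns a certificate for $g$ of total bitsize $\widetilde{\mathcal O}((d+2)^{4n+2}\tau)$. Any certificate for $g$ proves that $f\ge0$.*
- *Otherwise, it returns a point $x\in\mathbb Q^n$ with $f(x)<0$, of bitsize $\widetilde{\mathcal O}((d+2)^{3n+2}\tau)$.*

*Proof.* By Theorem 4.2 with $\lambda=1/K$, the polynomial $g$ meets the hypotheses of Theorem 2.1, and $g\ge0$ if and only if $f\ge0$. If $g(x)<0$, then $f(x)<0$, because $p_{d+2}>0$.

Since $\|f\|_1\le(d+1)^n2^\tau$, both $K$ and the coefficients of $g$ have bitsize

$$
\beta=\mathcal O\big(n(d+1)^n(\tau+n\lg d)\big)=\widetilde{\mathcal O}\big((d+1)^n\tau\big).
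$$

Here powers of $n$ are polylogarithmic in $(d+1)^n$. With repeated squaring, the cost of step 1 is within the stated bound. Substituting this $\beta$ and $m=d+2$ in Theorem 2.1 gives the three estimates. $\square$

As $d+2\le\frac43(d+1)$, each bound improves on its counterpart in [BKTZ25, Thms. 6.2 and 6.4]. Up to polylogarithmic factors, they compare as follows.

| | [BKTZ25] | Algorithm 1 |
|---|---|---|
| Bitsize of $\lambda$ | $2^nd^n(d+\tau)$ | $(d+1)^n\tau$ |
| Bit operations | $e^{2(\omega+1)n}(d+1)^{(\omega+2)n}\tau$ | $e^{\omega n}(d+2)^{(\omega+2)n-1}\tau$ |
| Certificate | $2^{4n}(d+1)^{4n+2}(d+\tau)$ | $(d+2)^{4n+2}\tau$ |
| Witness point | $2^{3n}(d+1)^{3n+3}(d+\tau)$ | $(d+2)^{3n+2}\tau$ |

**Remark 5.2.** To save time on favourable inputs, the algorithm HJ-SOS-RUR of [BKTZ25] first tries to certify $\mathscr S(f)$, or $\mathscr S(f)-\lambda p_{2d}$ for decreasing values of $\lambda$. Theorem 5.1 does not need these attempts. They may still be made before Algorithm 1, since their success proves $f\ge0$ by (1) and Proposition 4.4.

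## 6 SOS perturbations

Lasserre [Las06] showed that suitable perturbations of high degree turn a nonnegative polynomial into a sum of squares; see [KMS26] for an effective version. The second result of [BKTZ25], Theorem 7.1 there, is the statement below with $\|f\|_1+\|\nabla f(0)\|^2/(f(0)+\varepsilon)$ in place of $\|f\|_1$. Its proof uses Gram matrices and a Schur complement. We work term by term with the identity $u^2\pm2uv+v^2=(u\pm v)^2$, the standard device behind diagonally dominant sums of squares [AM19].

**Theorem 6.1.** *Let $f\in\mathbb R[X]$ be nonnegative of degree $2d$, and let $\varepsilon>0$. For every integer $t\ge\max\{d,\|f\|_1/\varepsilon\}$, the polynomial $f+\varepsilon(1+\|X\|^2)^t$ is SOS.*

*Proof.* Put $F=X_0^{2t-2d}f^h\ge0$ and $Q=\sum_{i=0}^nX_i^2$. We show that $F+\varepsilon Q^t$ is SOS. This is clear for $t\le1$. For $t=2$, the coefficients of the $X_i^4$ in $F$ are nonnegative. Every other term, with coefficient $c$, becomes SOS after adding $\frac{|c|}2Q^2$, and $\varepsilon\ge\|F\|_1/2$.

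Let $t\ge3$. Call a monomial of degree $t$ *mixed* if it involves at least two variables, and let $W$ be the sum of the squares of the mixed monomials. Each of these squares has coefficient at least $t$ in $Q^t$. So it suffices to show that $F+\|F\|_1W$ is SOS. Write

$$
F=G+\sum_{i=0}^nX_i^{2t-2}\big(a_iX_i^2+X_i\ell_i\big),
$$

where $\ell_i$ is a linear form not involving $X_i$, and all exponents in $G$ are at most $2t-2$.

Each term of $G$ has the form $c\,uv$ with $u,v$ mixed: list its $2t$ variable factors in order, and assign them alternately to $u$ and $v$. Here $u=v$ exactly when the monomial is a square. Give the term the *cost* $b=|c|/2$ if $u\ne v$, and $b=\max(-c,0)$ if $u=v$. Then $c\,uv+bW$ is SOS. Give the other terms of $F$ cost $0$, and put $\rho=\sum(|c|-b)$, summed over all terms of $F$. It remains to show that $F-G+\rho W$ is SOS.

Fix $i$, set $X_i=1$, and let the vector $y$ of the other variables satisfy $\|y\|\le\frac12$. A monomial of degree at least $2$ in $y$ has absolute value at most $\|y\|^2$, and at most $\frac12\|y\|^2$ if it is not a square. So each term of $F$ of degree at least $2$ in $y$ is at most $(|c|-b)\|y\|^2$. Since $F\ge0$,

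$$
0\le a_i+\ell_i(y)+\rho\|y\|^2\qquad\text{for }\|y\|\le\tfrac12 .
$$

As $\rho\ge\|\ell_i\|_1$, this quadratic has a global minimizer in that ball. It is therefore nonnegative everywhere, and $a_iX_i^2+X_i\ell_i+\rho\sum_{j\ne i}X_j^2$ is SOS. Multiply by $X_i^{2t-2}$ and sum over $i$. For $t\ge3$ the monomials $X_i^{t-1}X_j$ with $i\ne j$ are mixed and pairwise distinct, so $F-G+\rho W$ is SOS. $\square$
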